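\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Local Averaging of Noisy Point Clouds: A Short Proof of the Distance Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garc\'ia Trillos, Sanz-Alonso and Yang proved that averaging a noisy sample from a manifold over balls of radius $r$ recovers the distances between nearby unperturbed points with error $O(r^3+r\sigma+\sigma^2/r)$, where $\sigma$ is the noise level. We give a short proof by calculus in a single chart. Up to a translation and an error of the stated order, averaging replaces the manifold, viewed as the graph of a function, by the graph of the moving average of that function. Both graphs have slope $O(r)$, so the estimate follows from Pythagoras' theorem. The proof uses no exponential map, parallel transport or third derivatives. It also gives slightly more: the geometry enters the constant only through the dimension and the reach, $r$ and $\sigma$ are unrestricted, and the failure probability is smaller.
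\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and Background}
Graph-based learning methods see a data set through the distances between nearby points. If the data are perturbations of size $\sigma$ of points on a manifold, these distances can be wrong by $2\sigma$. The main theorem of Garc\'ia Trillos, Sanz-Alonso and Yang \cite[Theorem 1]{GSY} shows that, for centered noise normal to the manifold, replacing each observation by the average of its neighbors within radius $r\propto\sqrt\sigma$ lowers the error to $O(\sigma^{3/2})$.

The difficulty is that averaging displaces the manifold by order $r^2$, while distances have to be controlled to order $r^3$. In \cite{GSY} the displacements at two nearby points are shown to agree to third order. This is done by expanding each in its own normal coordinates, matching the two charts by parallel transport, and comparing the accelerations of corresponding geodesics. The aim of this paper is to show that this comparison can be dispensed with. Two observations take its place.
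\begin{enumerate}[(i)]
\item At scale $r$ the data lie in a slab of thickness of order $h=r^2+\sigma$ around a tangent plane. Projecting onto the plane changes squared distances by $O(h^2)$, so using projected neighborhoods changes local means by $O(h^2/r)$. This one term accounts for all of $r^3+r\sigma+\sigma^2/r$.
\item Averaging over projected neighborhoods turns the graph of a function into a translate of the graph of its moving average, and a moving average does not increase slopes.
\end{enumerate}

\subsection{Framework}
Let $(x_1,z_1),\dots,(x_n,z_n)$ be independent copies of a pair $(X,Z)$, where $X$ takes values in a manifold $\M\subseteq\R^d$ and $Z\in\R^d$ is noise. Only the points $y_i=x_i+z_i$ are observed, and we write $Y=X+Z$. For $r>0$ the local averages are
\[
\bar y_i:=\frac1{N_i}\sum_{k\in\mathcal A_i}y_k,\qquad \mathcal A_i:=\{k:|y_k-y_i|<r\},\qquad N_i:=\#\mathcal A_i .
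\]
We compare the hidden and the regularized distances,
\[
\delta_{\X_n}(i,j):=|x_i-x_j|,\qquad \delta_{\bar\Y_n}(i,j):=|\bar y_i-\bar y_j|.
\]
Each of the two distances $\delta$ defines, for $\veps>0$, a graph on $\{1,\dots,n\}$ with weights
\[
W(i,j):=\frac{2(m+2)}{\alpha_m\veps^{m+2}n}\one\{\delta(i,j)<\veps\},
\]
where $m=\dim\M$ and $\alpha_m$ is the volume of the unit ball of $\R^m$. We call these graphs $\Gamma_{\X_n,\veps}$ and $\Gamma_{\bar\Y_n,\veps}$. By $\lambda_\ell(\Gamma)$ we mean the $\ell$-th smallest eigenvalue of the graph Laplacian, the matrix of the quadratic form $\psi\mapsto\frac12\sum_{i,j}W(i,j)(\psi_i-\psi_j)^2$.

\subsection{Main Results}
The following hypotheses are implied by those of \cite{GSY}.

\begin{assumption}\label{asp:1}
$\M$ is a smooth compact $m$-dimensional submanifold of $\R^d$, without boundary, whose reach is $R>0$.
\end{assumption}

\begin{assumption}\label{asp:2}
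The pair $(X,Z)$ has the following properties.
\begin{enumerate}[(i)]
\item $X$ has a density $p\in C^2(\M)$ with respect to volume, and $0<p_{\min}\le p\le p_{\max}$.
\item Almost surely $Z\perp T_X\M$, $|Z|\le\sigma$, and $\E[Z\mid X]=0$.
\end{enumerate}
\end{assumption}

By the \emph{regularity of $p$} we mean $p_{\min}$, $p_{\max}$ and uniform bounds on the gradient and Hessian of $p$.

\begin{theorem}\label{thm1}
Let Assumptions \ref{asp:1} and \ref{asp:2} hold and let $r>0$. With probability at least $1-2ne^{-nr^{m+4}}$, and with probability one if $r\ge1$, every pair $i,j$ with $|x_i-x_j|\le r$ satisfies
\begin{equation}\label{eq:main}
\big|\delta_{\X_n}(i,j)-\delta_{\bar\Y_n}(i,j)\big|\le \eta:=C_\M\Big(r^3+r\sigma+\frac{\sigma^2}{r}\Big).
\end{equation}
The constant $C_\M$ depends only on $m$, $R$ and the regularity of $p$.
\end{theorem}

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 1]{GSY}. That result covers the pairs at geodesic distance at most $r$, which are among the pairs above. Its failure probability is $4n\exp(-cnr^{\max\{2m,m+4\}})$ with $c\le1/16$, which exceeds ours when $r<1$. It also restricts $r$ and $\sigma$, and its constant involves a bound on the variation of the second fundamental form. Neither constant depends on $d$.
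\end{remark}

We also derive the spectral consequence \cite[Theorem 2]{GSY}. As in \cite{GSY}, it rests on the noiseless estimate of \cite{GGHS}, whose setting is a connected manifold of dimension $m\ge2$. Let $\lambda_\ell(\M)$ be the $\ell$-th eigenvalue of $\psi\mapsto-p^{-1}\operatorname{div}(p^2\nabla\psi)$. Let $d_\infty$ be the $\infty$-transport distance, for the geodesic metric, between the law of $X$ and the empirical measure of the $x_i$. With $i_0$ the injectivity radius and $K$ the largest absolute sectional curvature, put
\[
\veps_0:=\min\Big\{1,\frac{i_0}{10},\frac1{\sqrt{mK}},\frac R{\sqrt{27m}}\Big\},\qquad
\mathcal E(\veps):=\frac{d_\infty}{\veps}+\big(1+\sqrt{\lambda_\ell(\M)}\big)\veps+\Big(K+\frac1{R^2}\Big)\veps^2 .
\]

\begin{theorem}\label{thm2}
Assume in addition that $\M$ is connected and $m\ge2$. The constant $C_\M$ can be chosen so that, with the probability in Theorem \ref{thm1},
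\[
|\lambda_\ell(\Gamma_{\bar\Y_n,\veps})-\lambda_\ell(\M)|\le\tilde C\Big(\frac\eta\veps+\mathcal E(\veps)\Big)\lambda_\ell(\M)
\]
whenever $50\eta<\veps<\veps_0$ and $(1+\sqrt{\lambda_\ell(\M)})\veps+d_\infty/\veps<\tilde c$. Here $\tilde c,\tilde C>0$ depend only on $m$ and the regularity of $p$.
\end{theorem}

\subsection{Related Work}
The closest work is \cite{GSY}, which contains the only earlier proof of \eqref{eq:main} known to us. We keep three of its ideas: separating population means from sampling error, confining the effect of the noise to a thin shell at the boundary of the averaging ball, and, for Theorem \ref{thm2}, bracketing the regularized graph between two noiseless ones. What is new is the comparison of the two means as points on one graph of small slope.

The translation in observation (ii) is the mean shift of Fukunaga and Hostetler \cite{FH}. On a manifold, expansions of averaging operators produce a further mean curvature term \cite{CL,HM}. One could compare displacements using such an expansion, but this again requires third-order control of the embedding; we never compute that term. Writing a manifold of positive reach as a graph over a tangent plane is standard, see for instance \cite[Lemma A.2]{FILN}. So is combining a variance bound with bounded differences to control a vector mean \cite[Chapter 6]{BLM}.

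Local averages are used to estimate the position of the manifold, or of the unperturbed points, in \cite{PS,YSLY,SWLAW}. Ageev and Aizenbud \cite{AA} extend the bracketing argument of \cite{GSY} to Lipschitz kernels and to eigenvectors, under arbitrary bounded noise.

\subsection{Outline}
Section \ref{sec:dist} proves Theorem \ref{thm1}. The only results it imports are Federer's inequality for the reach and McDiarmid's inequality; the standard graph representation is derived from the former in the Appendix. Section \ref{sec:global} deduces Theorem \ref{thm2} and plays no role in the proof of Theorem \ref{thm1}.

\section{Distance Approximation}\label{sec:dist}
The constants $C$ and those implicit in $O(\cdot)$ depend only on $m$, $R$ and the regularity of $p$. Set
\[
h:=r^2+\sigma,\qquad\text{so that}\qquad h^2/r=r^3+2r\sigma+\sigma^2/r .
\]
We must bound the left side of \eqref{eq:main} by $O(h^2/r)$. Let $0<c_0<\min\{1,R/9\}$ be a small constant with the same dependence as $C$. If $h>c_0r$, and in particular if $r\ge1$, then
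\[
|\bar y_i-x_i|\le r+\sigma\le(c_0^{-2}+c_0^{-1})\,h^2/r
\]
for all $i$, and there is nothing more to prove. We therefore assume
\begin{equation}\label{eq:small}
h\le c_0r,\qquad\text{and hence}\qquad r\le c_0,\quad\sigma\le c_0r .
\end{equation}
The population counterpart of $\bar y_i$ is $a(y_i)$, where
\[
a(y):=\E\big[\,Y\ \big|\ |Y-y|<r\,\big].
\]
We compute $a$ in Subsections \ref{ssec:noise} and \ref{ssec:bias} and compare it with $\bar y_i$ in Subsection \ref{ssec:sampling}.

\subsection{Geometric Preliminaries}
Fix a point of $\M$ and take it as the origin. Let $T$ be the tangent space there, $\Pi$ the orthogonal projection onto $T$, and $B_T(u,t)$ the open ball in $T$ with center $u$ and radius $t$.

\begin{lemma}\label{lem:graph}
There is a smooth $f:B_T(0,R/3)\to T^\perp$ with $f(0)=0$, $Df(0)=0$ and $\|D^2f\|\le3/R$, such that the image of $\phi(u):=u+f(u)$ lies in $\M$ and contains every $x\in\M$ with $|x|<R/3$.
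\end{lemma}

In particular,
\begin{equation}\label{eq:slope}
|f|=O(r^2)\quad\text{and}\quad\|Df\|=O(r)\qquad\text{on }B_T(0,3r).
\end{equation}
In this chart $X$ has density $\rho=(p\circ\phi)\sqrt{\det(I+Df^{\top}Df)}$, which lies between $p_{\min}$ and $2^{m/2}p_{\max}$. The square root is $1+O(r^2)$ on $B_T(0,3r)$. The second derivatives of $p\circ\phi$ are $O(1)$, by the chain rule $(p\circ\gamma)''=\nabla^2p(\gamma',\gamma')+\langle\nabla p,\gamma''\rangle$ for curves $\gamma$ in $\M$. Hence, with $g:=\nabla\log p(0)\in T$,
\begin{equation}\label{eq:density}
\rho(u)=p(0)\big(1+\langle g,u\rangle+O(r^2)\big)\qquad\text{on }B_T(0,3r).
\end{equation}

We say that $y$ is an \emph{observation over $u$} if $y=\phi(u)+z$ with $z\perp T_{\phi(u)}\M$ and $|z|\le\sigma$. In that case $\langle z,w\rangle=-\langle z,Df(u)w\rangle$ for all $w\in T$. For $|u|<3r$, \eqref{eq:slope} then gives $\Pi y=u+O(r\sigma)$ and $y-\Pi y=O(h)$. By Pythagoras' theorem and $r^2\sigma\le h^2$, observations $y,y'$ over $u,u'\in B_T(0,3r)$ satisfy
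\begin{equation}\label{eq:pyth}
|y-y'|^2=|u-u'+O(r\sigma)|^2+O(h^2)=|u-u'|^2+O(h^2).
\end{equation}

\subsection{Bounding the Effect of Noise}\label{ssec:noise}
We replace the noisy neighborhood of an observation over $u$ by the event $A_u:=\{X\in\phi(B_T(u,r))\}$, which does not involve the noise.

\begin{proposition}\label{prop:noise}
If $y$ is an observation over $u$ and $|u|\le r$, then
\[
a(y)=\E[X\mid A_u]+O(h^2/r)\qquad\text{and}\qquad\Prob(|Y-y|<r)\ge c_1r^m,\quad c_1:=\tfrac12\alpha_mp_{\min}.
\]
\end{proposition}

\begin{proof}
Let $A:=\{|Y-y|<r\}$. On $A\cup A_u$ we have $|X|\le2r+O(h)<3r$, so $Y$ is an observation over $U:=\Pi X\in B_T(0,3r)$. By \eqref{eq:pyth}, on the symmetric difference $A\triangle A_u$ the point $U$ lies in the shell $\big||U-u|^2-r^2\big|\le Ch^2$. By \eqref{eq:small} this shell has volume $O(r^{m-2}h^2)$. Thus
\[
\Prob(A\triangle A_u)=O(r^{m-2}h^2),\qquad\text{while}\qquad\Prob(A_u)\ge2c_1r^m ,
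\]
and $\Prob(A)\ge c_1r^m$ follows if $c_0$ is small.

Let $a':=\E[X\mid A_u]$. The noise is centered and $A_u$ depends only on $X$, so $\E[(Y-a')\one_{A_u}]=0$. Since $|Y-a'|=O(r)$ on $A\cup A_u$,
\[
a(y)-a'=\frac{\E[(Y-a')(\one_A-\one_{A_u})]}{\Prob(A)}=O\Big(\frac{r\cdot r^{m-2}h^2}{r^m}\Big)=O(h^2/r).\qedhere
\]
\end{proof}

\subsection{Bounding the Effect of Geometric Bias}\label{ssec:bias}
Let $V$ be uniformly distributed on $B_T(0,r)$. Define the moving average of $f$ and a fixed vector $b$ by
\[
\bar f(u):=\E f(u+V),\qquad b:=\E[\langle g,V\rangle V]=\frac{r^2}{m+2}\,g .
\]

\begin{proposition}\label{prop:bias}
If $y$ is an observation over $u$ and $|u|\le r$, then
\begin{equation}\label{eq:moving}
a(y)=b+u+\bar f(u)+O(h^2/r).
\end{equation}
Consequently, whenever $|x_i-x_j|\le r$,
\begin{equation}\label{eq:population}
|a(y_i)-a(y_j)|=|x_i-x_j|+O(h^2/r).
\end{equation}
\end{proposition}

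\begin{proof}
By \eqref{eq:density} and $\E V=0$, we have $\rho(u+V)/\E\rho(u+V)=1+\langle g,V\rangle+O(r^2)$. Using $f=O(r^2)$,
\[
\E[X\mid A_u]=\E\Big[\big(u+V+f(u+V)\big)\big(1+\langle g,V\rangle+O(r^2)\big)\Big]=b+u+\bar f(u)+O(r^3).
\]
Together with Proposition \ref{prop:noise} this proves \eqref{eq:moving}.

Now center the chart at $x_i$, so that $x_j=\phi(u)$ with $|u|\le r$. Apply \eqref{eq:moving} to $y_i$ and $y_j$ in this one chart. The vector $b$ cancels, leaving
\[
x_j-x_i=u+\big(f(u)-f(0)\big),\qquad a(y_j)-a(y_i)=u+\big(\bar f(u)-\bar f(0)\big)+O(h^2/r).
\]
By \eqref{eq:slope}, $f$ is $Cr$-Lipschitz on $B_T(0,3r)$, and so its average $\bar f$ is $Cr$-Lipschitz on $B_T(0,2r)$. Each of the increments $\xi=f(u)-f(0)$ and $\xi=\bar f(u)-\bar f(0)$ is thus orthogonal to $u$ and has length at most $Cr|u|$. In both cases
\[
|u|\le|u+\xi|\le|u|\sqrt{1+C^2r^2}\le|u|+C^2r^3,
\]
which proves \eqref{eq:population}.
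\end{proof}

\begin{remark}
Up to $O(h^2/r)$, the displacements $a(y_j)-x_j$ and $a(y_i)-x_i$ differ by the vector $(\bar f-f)(u)-(\bar f-f)(0)$. Bounding the length of this difference by $O(r^3)$ is the step of \cite{GSY} that uses third derivatives of $\M$. The vector is orthogonal to $u$, and that is why no such bound is needed.
\end{remark}

\subsection{Bounding Sampling Error}\label{ssec:sampling}
We use McDiarmid's inequality \cite{McD}: if a function $F$ of $k$ independent variables changes by at most $L$ when any one variable is changed, then $\Prob(F>\E F+s)\le e^{-2s^2/(kL^2)}$ for $s>0$.

\begin{proposition}\label{prop:sampling}
For each $i$, $\ \Prob\big(|\bar y_i-a(y_i)|>4r^3/\sqrt{c_1}\big)\le2e^{-nr^{m+4}}$.
\end{proposition}

\begin{proof}
Condition on $(x_i,z_i)$ throughout. Write $F:=|\bar y_i-a(y_i)|$, $N:=N_i$ and $t:=2r^2/\sqrt{c_1}$, so that $t<1$ if $c_0$ is small. Given $\mathcal A_i$, the point $\bar y_i$ is the average of $y_i$ and of $N-1$ independent vectors that have mean $a(y_i)$ and lie within $r$ of $y_i$. Each of these has variance at most $r^2$, and $|y_i-a(y_i)|\le r$. Hence $\E[F^2\mid\mathcal A_i]\le r^2/N$. Changing one of the vectors changes $F$ by at most $2r/N$. It follows that
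\[
\Prob(F>2tr\mid\mathcal A_i)\le2e^{-Nt^2/2}.
\]
Indeed, if $Nt^2\ge1$ then $\E[F\mid\mathcal A_i]\le tr$ and McDiarmid's inequality applies; otherwise the right side exceeds one.

Now $N-1$ is binomial with parameters $n-1$ and $q$, where $q\ge c_1r^m$ by Proposition \ref{prop:noise}. So $N$ stochastically dominates a binomial variable with parameters $n$ and $q$, and
\[
\E e^{-Nt^2/2}\le\big(1-q(1-e^{-t^2/2})\big)^n\le e^{-nqt^2/4}\le e^{-nr^{m+4}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{prop:sampling} and a union bound, with probability at least $1-2ne^{-nr^{m+4}}$ we have $\bar y_i=a(y_i)+O(r^3)$ for all $i$. Substituting this in \eqref{eq:population} gives \eqref{eq:main}.
\end{proof}

\section{From Distances to Global Estimates}\label{sec:global}
Edges of an $\veps$-graph may join points that are more than $r$ apart, so we first extend the distance estimate to all pairs. We use Federer's inequality \cite[Theorem 4.18]{Fed}: if $\Pi_x^\perp$ is the orthogonal projection onto $(T_x\M)^\perp$, then
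\begin{equation}\label{eq:federer}
|\Pi_x^\perp(x'-x)|\le\frac{|x'-x|^2}{2R},\qquad x,x'\in\M .
\end{equation}

\begin{lemma}\label{lem:allpairs}
With the probability in Theorem \ref{thm1}, all pairs $i,j$ satisfy
\[
\big|\delta_{\X_n}(i,j)-\delta_{\bar\Y_n}(i,j)\big|\le C\big(h^2/r+r^2\delta_{\X_n}(i,j)\big).
\]
\end{lemma}

\begin{proof}
We may assume \eqref{eq:small}, work on the event in the proof of Theorem \ref{thm1}, and suppose that $s:=|x_i-x_j|>r$. Formula \eqref{eq:moving}, in the chart centered at $x_k$, gives
\[
\bar y_k=x_k+\nu_k+\frac{r^2}{m+2}\nabla\log p(x_k)+O(h^2/r),\qquad\nu_k\perp T_{x_k}\M,\quad|\nu_k|=O(r^2).
\]
The map $\nabla\log p:\M\to\R^d$ is $C$-Lipschitz for the Euclidean distance: it is bounded, and in each chart it equals $D\phi\,(D\phi^\top D\phi)^{-1}\nabla(\log p\circ\phi)$. So the gradient terms for $k=i,j$ differ by $O(r^2s)$. Finally, \eqref{eq:federer} gives
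\[
|x_i-x_j+\nu_i-\nu_j|^2=s^2+O(r^2s^2+r^4)=s^2\big(1+O(r^2)\big).\qedhere
\]
\end{proof}

The noiseless estimate is the following.

\begin{theorem}[{\cite[Corollary 1]{GGHS}}]\label{thm:clean}
Let Assumptions \ref{asp:1} and \ref{asp:2}(i) hold, with $\M$ connected and $m\ge2$. There are $c',C'>0$, depending only on $m$ and the regularity of $p$, such that
\[
|\lambda_\ell(\Gamma_{\X_n,\veps})-\lambda_\ell(\M)|\le C'\mathcal E(\veps)\lambda_\ell(\M)
\]
whenever $(m+5)d_\infty<\veps<\veps_0$ and $(1+\sqrt{\lambda_\ell(\M)})\veps\le c'$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $C_\M\ge\max\{1,2C,C^2\}$, with $C$ from Lemma \ref{lem:allpairs}, and take $\tilde c\le1/50$ small. Put $\tau:=\veps+\eta/\veps\le1/25$. Since $r^3\le\eta<1$, we have $Cr^2\le\sqrt\eta\le\tau$, and also $Ch^2/r\le\eta\le\tau\veps$. Lemma \ref{lem:allpairs} therefore gives $|\delta_{\X_n}-\delta_{\bar\Y_n}|\le\tau(\veps+\delta_{\X_n})$. With $\veps_\pm:=\veps(1\pm\tau)/(1\mp\tau)\in[0.9\veps,1.1\veps]$, it follows that
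\[
\one\{\delta_{\X_n}<\veps_-\}\le\one\{\delta_{\bar\Y_n}<\veps\}\le\one\{\delta_{\X_n}<\veps_+\}.
\]
By the minimax principle,
\[
(\veps_-/\veps)^{m+2}\lambda_\ell(\Gamma_{\X_n,\veps_-})\le\lambda_\ell(\Gamma_{\bar\Y_n,\veps})\le(\veps_+/\veps)^{m+2}\lambda_\ell(\Gamma_{\X_n,\veps_+}).
\]
If $\veps_+<\veps_0$, applying Theorem \ref{thm:clean} at $\veps_\pm$ finishes the proof.

In the borderline case $\veps<\veps_0\le\veps_+$ only the upper bound remains. Here $\mathcal E(\veps)$ is bounded below in terms of $m$, because $i_0\ge\pi R$ \cite[Proposition A.1]{AKC}. By Theorem \ref{thm:clean} at $\veps$, it then suffices to show that $\lambda_\ell(\Gamma_{\X_n,\veps_+})\lesssim\lambda_\ell(\Gamma_{\X_n,\veps})$, where $\lesssim$ hides constants depending only on $m,p_{\min},p_{\max}$.

The chart $\phi$ is $\sqrt2$-Lipschitz and $d_\infty<\veps/50$. Hence a ball centered on $\M$ with radius between $\veps/5$ and $1.1\veps$ contains a number of points $x_k$ comparable to $n\veps^m$. Suppose that $|x_i-x_j|<\veps_+$, and write $x_j=\phi(u)$ in the chart centered at $x_i$. Every $x_k$ within $\veps/5$ of $\phi(u/2)$ is at distance less than $\veps$ from both $x_i$ and $x_j$. Average the inequality
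\[
(\psi_i-\psi_j)^2\le2(\psi_i-\psi_k)^2+2(\psi_k-\psi_j)^2
\]
over these $k$, and sum over $i,j$. Each average has $\gtrsim n\veps^m$ terms, and each edge of $\Gamma_{\X_n,\veps}$ is used $\lesssim n\veps^m$ times. So the quadratic form of $\Gamma_{\X_n,\veps_+}$ is $\lesssim$ that of $\Gamma_{\X_n,\veps}$, and the same holds for the eigenvalues.
\end{proof}

\appendix
\section{The Local Graph Representation}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
By the inverse function theorem, for small $t$ there is a smooth $f:B_T(0,t)\to T^\perp$ whose graph lies in $\M$, with $f(0)=0$, $Df(0)=0$ and $\|Df\|\le1$. Such an $f$ is unique, since $\Pi|_\M$ is a local diffeomorphism along its graph. Take the largest such $t\le R/3$, and let $x=\phi(u)$ with $|u|<t$.

For $\xi\in T^\perp$ and $w\in T$ we have $|\xi|\le|\xi-Df(u)w|+|w|\le\sqrt2\,|\xi-D\phi(u)w|$. Minimizing over $w$ gives
\begin{equation}\label{eq:vertical}
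|\xi|\le\sqrt2\,|\Pi_x^\perp\xi|,\qquad\xi\in T^\perp .
\end{equation}
Apply \eqref{eq:federer} with $x'=\phi(u+sw)$, divide by $s^2$ and let $s\to0$. This yields
\[
|\Pi_x^\perp D^2f(u)(w,w)|\le|D\phi(u)w|^2/R\le2|w|^2/R .
\]
By \eqref{eq:vertical}, $\|D^2f\|\le2\sqrt2/R$, and so $\|Df\|\le2\sqrt2/3<1$ on $B_T(0,t)$. Thus $f$ extends continuously to the closed ball, its graph stays in the closed set $\M$, and the tangent planes at the boundary points have slope less than one. The inverse function theorem then continues $f$ to a larger ball, still with $\|Df\|\le1$. Hence $t=R/3$.

Finally, let $x'\in\M$ with $|x'|<R/3$, and put $x:=\phi(\Pi x')$. Then $\xi:=x'-x$ lies in $T^\perp$ and $|\xi|<2R/3$. By \eqref{eq:vertical} and \eqref{eq:federer}, $|\xi|\le|\xi|^2/(\sqrt2R)$, which forces $\xi=0$.
\end{proof}

\end{document}
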